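\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage[english]{babel}
\usepackage{geometry}

\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\ZZ}{\mathbb{Z}}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mc}{mc}

\title{On the NP-Hardness of Gromov--Wasserstein Distances\\ on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For two sets of $n$ points on the real line and fixed rational exponents
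  $\alpha>0$ and $p\ge1$, consider the assignment problem
  \[
    \min_{\sigma\in S_n}\sum_{i,j=1}^n
    \bigl|\,|x_i-x_j|^\alpha-|y_{\sigma(i)}-y_{\sigma(j)}|^\alpha\bigr|^p
  \]
  and its relaxation to transport plans, the Gromov--Wasserstein problem.
  Beinert, Heiss and Steidl showed for $p=2$ that sorting does not always solve them.
  We prove that both problems are strongly NP-hard whenever $\alpha<1$ or $p<2$,
  and NP-hard for $\alpha=1$ and $p>2$.
  In particular, the classical $p$-Gromov--Wasserstein distance is NP-hard
  already in dimension one for every such $p\ne2$,
  and so is the assignment problem of Beinert, Heiss and Steidl for $\alpha<1$.
  For the latter, every permutation can be forced to appear as a pattern in all optimal assignments.
\end{abstract}

\section{Introduction}

M\'emoli's Gromov--Wasserstein (GW) distance \cite{Mem11} measures how much pairwise distances
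have to be distorted when two metric measure spaces are coupled.
Breitung, Gervens and P\"orzgen \cite{BGP26} recently proved that it is NP-hard for graph metrics,
and Soh \cite{Soh26} gave another proof for the quadratic loss.
These reductions write a graph directly into a distance matrix.
The sliced GW distance \cite{VFT19} tries to escape such difficulties by projecting the data to lines,
where a distance matrix has only $n-1$ free parameters and classical optimal transport amounts to sorting.
Beinert, Heiss and Steidl \cite{BHS23} found an example in which sorting does not solve
the GW problem on the line.
Further counterexamples and a sufficient condition for sorting are given in \cite{DLV22},
and a dual explanation of the failure in \cite{ZGMS24}.
For the quadratic loss, sorting is optimal if one point set is equispaced \cite{LS15},
or if distances are replaced by inner products, see \cite{GRG26}.

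All of these results on the line concern one particular algorithm.
They do not tell whether sorting could be replaced by some other fast rule.
The closest hardness results that we know of deal with different objectives,
namely the maximal multiplicative distortion of a bijection \cite{HP05}
and the quadratic assignment of a line metric to a product matrix \cite{CSWW11}.

In this paper we show that the GW problem on the line is itself NP-hard for a wide range of exponents.
Among the $p$-GW distances for the metrics $|s-t|^\alpha$, $0<\alpha\le1$, with finite rational exponents,
the result covers all but the single pair $(\alpha,p)=(1,2)$.
Our starting point is the mechanism of the example in \cite{BHS23},
where a heavy cluster forces two nearby points to be matched with two opposite points $\pm r$.
There are two ways to do so, and the heavy cluster is indifferent between them.
We regard this as a switch.
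The main work is to design heavy clusters which hold many switches at prescribed places,
and to choose these places so that the switches interact along an arbitrary graph.

\section{Gromov--Wasserstein Problems with General Exponents in $\RR$}

Fix rational numbers $\alpha>0$ and $p\ge1$, and set
\[
  \ell(a,b)\coloneqq\bigl|\,|a|^\alpha-|b|^\alpha\bigr|^p,\qquad a,b\in\RR .
\]
For $x,y\in\RR^n$ with uniform weights, the \emph{Gromov--Wasserstein problem} reads
\[
  \GW(x,y)\coloneqq\min_{P}\frac1{n^2}\sum_{i,j,i',j'=1}^n
  \ell(x_i-x_{i'},y_j-y_{j'})\,P_{i,j}P_{i',j'},
\]
where $P$ runs over the doubly stochastic matrices.
For $\alpha=1$, this is the $p$th power of M\'emoli's distance, up to a constant factor.
Admitting only permutation matrices gives the \emph{Gromov--Monge problem}
\[
  \GM(x,y)\coloneqq\min_{\sigma\in S_n}\frac1{n^2}\sum_{i,j=1}^n
  \ell(x_i-x_j,y_{\sigma(i)}-y_{\sigma(j)})\ \ge\ \GW(x,y).
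\]
For $p=2$, expanding the square turns it into the assignment problem of \cite{BHS23},
\begin{equation}\label{eq:F}
  \max_{\sigma\in S_n}\ \sum_{i<j}|x_i-x_j|^\alpha\,|y_{\sigma(i)}-y_{\sigma(j)}|^\alpha .
\end{equation}
We state our main result with a gap.
In this form it applies to both problems at once,
and does not depend on exact comparisons of irrational numbers.

\begin{theorem}\label{thm:main}
  Assume that
  \[
    \text{\upshape(i)}\ \ \alpha<1,\qquad\text{or}\qquad
    \text{\upshape(ii)}\ \ p<2,\qquad\text{or}\qquad
    \text{\upshape(iii)}\ \ \alpha=1\text{ and }p>2 .
  \]
  Given a rational number $t$ and integers $x_1<\dots<x_n$ and $y_1<\dots<y_n$
  with $x_i=-x_{n+1-i}$, it is NP-hard to distinguish between
  \[
    \GM(x,y)\le t\qquad\text{and}\qquad\GW(x,y)\ge t+1 .
  \]
  In the cases {\upshape(i)} and {\upshape(ii)}, this remains true
  if $|x_i|,|y_i|\le n^C$ for a constant $C=C(\alpha,p)$.
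\end{theorem}

In the cases (i) and (ii), the problems are thus strongly NP-hard.
Since their values are polynomially bounded, they have no fully polynomial approximation scheme
unless $\mathrm P=\mathrm{NP}$.
This includes \eqref{eq:F} for $\alpha<1$.
The theorem also applies to the exact sliced distance in every fixed dimension.
Indeed, if both point sets lie on the first coordinate axis, then the mean of $\GW$ over all
projection directions $\theta$ is $\GW(x,y)$ times the mean of $|\theta_1|^{\alpha p}$.

Our construction has a further consequence, which needs no complexity assumption.
Recall that $\sigma\in S_n$ \emph{contains the pattern} $\tau\in S_k$ if there are
$i_1<\dots<i_k$ such that $\sigma(i_1),\dots,\sigma(i_k)$ are ordered like $\tau(1),\dots,\tau(k)$.

\begin{proposition}\label{prop:pattern}
  Let $\alpha<1$. For every $k\ge2$ and $\tau\in S_k$, there are $n\le k^{O(1)}$ and
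  $x_1<\dots<x_n$, $y_1<\dots<y_n$ such that every maximizer of \eqref{eq:F} contains the pattern $\tau$.
\end{proposition}

We use two classical NP-complete problems.
The first is to decide whether the maximal size $\mc(\Gamma)$ of a cut in a simple graph $\Gamma$
is at least a given number \cite{GJS76}.
We always assume that $\Gamma$ has $q\ge1$ edges and no isolated vertices.
The second is \textsc{Partition} \cite{Karp72}, which asks whether given positive integers
can be split into two groups of equal sum.

\section{Switches and Frames}

Until the last step of the proof, we allow repeated points.
We describe $x$ and $y$ by the measures $\mu=\sum_i\delta_{x_i}$ and $\nu=\sum_i\delta_{y_i}$ of mass $n$.
All measures are finitely supported, and $\|\cdot\|$ denotes the total variation norm.
For signed measures on $\RR^2$, put
\[
  B(\pi,\pi')\coloneqq\iint\ell(x-x',y-y')\,\mathrm d\pi(x,y)\,\mathrm d\pi'(x',y'),
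  \qquad E(\pi)\coloneqq B(\pi,\pi).
\]
Then $n^2\GW$ is the minimum of $E$ over all couplings of $\mu$ and $\nu$,
and $n^2\GM$ is the minimum over the \emph{integer couplings}, whose atoms have integer masses.
By Birkhoff's theorem, every coupling is a convex combination of integer couplings.

A system of \emph{switches} consists of points $z_i=(r_i,\eta_i)$, $i=1,\dots,k$,
with pairwise distinct $r_i>0$ and pairwise distinct $\eta_i$.
Let $\pi_0$ be a non-negative integer measure on $\RR^2$ which is invariant under $(x,y)\mapsto(-x,y)$.
For \emph{widths} $d_i>0$ and $s\in\{\pm1\}^k$, define
\[
  \pi_s\coloneqq\pi_0+\sum_{i=1}^k
  \bigl(\delta_{(r_i,\,\eta_i+s_id_i)}+\delta_{(-r_i,\,\eta_i-s_id_i)}\bigr).
\]
The marginals $\mu$ and $\nu$ of $\pi_s$ do not depend on $s$, and $\mu$ is symmetric.
They will be our instance.

\begin{definition}
  Let $0<d_0\le\min_ir_i$ and $3d_0\le\min_{i\ne j}|\eta_i-\eta_j|$.
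  The pair $(\pi_0,d_0)$ is a \emph{frame} for the switches if, for all widths $d_i\in(0,d_0]$,
  every optimal coupling of $\mu$ and $\nu$ lies in $\conv\{\pi_s:s\in\{\pm1\}^k\}$.
\end{definition}

A frame reduces both of our problems to the minimization of
\[
  H(s)\coloneqq\sum_{i\ne j}J_{ij}s_is_j,\qquad s\in\{\pm1\}^k,
\]
where
\begin{equation}\label{eq:J}
  J_{ij}\coloneqq\frac12\sum_{\theta,\theta'\in\{\pm1\}}\theta\theta'\,
  f_{ij}(\eta_i-\eta_j+\theta d_i+\theta'd_j),
  \qquad f_{ij}(b)\coloneqq\ell(r_i+r_j,b)-\ell(r_i-r_j,b).
\end{equation}
To evaluate these numbers, we will use that
\begin{equation}\label{eq:mvt}
  \frac12\sum_{\theta,\theta'}\theta\theta'f(b+\theta d_i+\theta'd_j)=2d_id_jf''(\xi)
  \quad\text{for some }\xi\text{ with }|\xi-b|\le d_i+d_j
\end{equation}
whenever $f$ is twice continuously differentiable on this interval.

\begin{lemma}\label{lem:spin}
  Given a frame and widths $d_i\in(0,d_0]$, every optimal coupling is one of the $\pi_s$, and
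  \[
    n^2\GW=n^2\GM=C_0+\min_sH(s),
  \]
  where $C_0=E(\pi_s)-H(s)$ does not depend on $s$.
\end{lemma}

\begin{proof}
  We have $\pi_s=\bar\pi+\sum_is_i\rho_i$, where $\bar\pi$ is the mean of all $\pi_s$ and
  \[
    \rho_i\coloneqq\tfrac12(\delta_{r_i}-\delta_{-r_i})\otimes(\delta_{\eta_i+d_i}-\delta_{\eta_i-d_i}).
  \]
  The same formula with $s\in[-1,1]^k$ parametrizes the convex hull.
  The reflection in $x$ preserves $B$ and $\bar\pi$ and changes the sign of $\rho_i$,
  so $B(\bar\pi,\rho_i)=0$. Expanding the definition gives $B(\rho_i,\rho_j)=J_{ij}$. Hence
  \[
    E(\pi_s)=E(\bar\pi)+\sum_{i,j}J_{ij}s_is_j .
  \]
  Since $0<d_i\le r_i$, we have $J_{ii}=\ell(2r_i,2d_i)-\ell(2r_i,0)-\ell(0,2d_i)<0$.
  Thus $E(\pi_s)$ is strictly concave in each $s_i$, and its minimizers are vertices of the cube.
\end{proof}

To construct frames, we use the following exact penalty argument.

\begin{lemma}\label{lem:penalty}
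  Let $\emptyset\ne V_0\subset V$ be finite sets of measures and let $\hat\pi$ be a measure.
  Assume that all differences $\pi-\hat\pi$, $\pi\in V$, have norm at most $\beta$
  and are supported in a common axis-parallel square of side $\Delta$. If
  \[
    B(\hat\pi,\pi'-\pi)>2\beta^2\Delta^{\alpha p}
    \qquad\text{for all }\pi\in V_0,\ \pi'\in V\setminus V_0,
  \]
  then every minimizer of $E$ on $\conv V$ lies in $\conv V_0$.
\end{lemma}

\begin{proof}
  A point of $\conv V$ outside $\conv V_0$ has the form $\tilde\pi=\pi+t(\pi'-\pi)$
  with $\pi\in\conv V_0$, $\pi'\in\conv(V\setminus V_0)$ and $t\in(0,1]$.
  As $0\le\ell\le\Delta^{\alpha p}$ on $[-\Delta,\Delta]^2$, we get
  \begin{align*}
    E(\tilde\pi)-E(\pi)
    &=2tB(\pi'-\pi,\hat\pi)+tB\bigl(\pi'-\pi,(\tilde\pi-\hat\pi)+(\pi-\hat\pi)\bigr)\\
    &\ge2tB(\pi'-\pi,\hat\pi)-4t\beta^2\Delta^{\alpha p}>0. \qedhere
  \end{align*}
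\end{proof}

Most of our frames have the form $\pi_0=M\omega\otimes\delta_{-Y}$.
Here $M$ is a positive integer, $\omega$ is a symmetric non-negative integer measure on $\RR$
without atoms at the $\pm r_i$, and $-Y$ differs from the $2k$ \emph{light points} $\eta_i\pm d_i$.
An integer coupling $\pi$ is then determined by the partners $\xi(y)$ of the light points $y$,
because all remaining mass is sent to $-Y$. More precisely,
\[
  \pi-\pi_0=\sum_{y\text{ light}}\bigl(\delta_{(\xi(y),y)}-\delta_{(\xi(y),-Y)}\bigr)
  +\sum_{i=1}^k\bigl(\delta_{(r_i,-Y)}+\delta_{(-r_i,-Y)}\bigr).
\]
Consequently, $\|\pi-\pi_0\|\le6k$ and
\begin{equation}\label{eq:c}
  \begin{aligned}
    B(\pi_0,\pi)&=\mathrm{const}+M\sum_{y\text{ light}}c(\xi(y),y),\\
    c(x,y)&\coloneqq\int\bigl[\ell(x-x',Y+y)-\ell(x-x',0)\bigr]\,\mathrm d\omega(x').
  \end{aligned}
\end{equation}

Finally, we fix some conventions on sizes.
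A number is \emph{short} if it is a dyadic rational with $O(\log k)$ binary digits
before and after the point.
In particular, distinct short numbers differ by at least $k^{-O(1)}$.
A frame is short if $\|\pi_0\|\le k^{O(1)}$, and $d_0$ and the coordinates of all atoms are short.
Each construction chooses a bounded number of scale parameters one after the other, as powers of two.
The symbol $O^*(\cdot)$ hides a factor $k^{O(1)}$ which depends only on the choices made before.
The errors to be controlled are $O^*$ of a fixed positive power of the current small parameter,
or of a fixed negative power of the current large one.
Therefore ``sufficiently small'' and ``sufficiently large'' can be achieved by short numbers.
Since $\alpha$ and $p$ are rational, all explicit expressions below can be evaluated
in time polynomial in the input size and the number of required digits.

For a graph $\Gamma$, a \emph{cut encoding} consists of $k=\Theta(q)$ short switches,
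a short frame and short widths $d_i\le d_0$ such that
\begin{equation}\label{eq:cut}
  \bigl|\min_sH(s)-C_1+W\mc(\Gamma)\bigr|\le W/4
\end{equation}
with explicit numbers $C_1$ and $W\ge k^{-O(1)}$.
The next two sections provide cut encodings in the cases (i) and (ii).

\section{Concave Costs}

In this section, let $\alpha<1$ and $p\ge2$, and put $\gamma\coloneqq\alpha(p-1)\ge\alpha$.
The cusp of $|\cdot|^\alpha$ allows us to place switches anywhere.

\begin{lemma}\label{lem:frame1}
  For every system of short switches, a short frame can be computed in polynomial time.
\end{lemma}

\begin{proof}
  We number the switches such that $\eta_1<\dots<\eta_k$.
  Let $S\coloneqq\{\pm r_1,\dots,\pm r_k\}$ have minimal gap $g$ and diameter $\Delta$.
  For a probability measure $m$, write $U_m(x)\coloneqq\int|x-x'|^\alpha\,\mathrm dm(x')$.

  \emph{Step 1: A flat potential.}
  We use an equilibrium measure, as in classical potential theory \cite{Bjo56}.
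  Let $m$ maximize $\int U_m\,\mathrm dm$ among the probability measures on $S$.
  The optimality conditions give a number $u$ with $U_m\le u$ on $S$ and $U_m=u$ on $\supp m$.
  The function $U_m$ is strictly concave between consecutive points of $\supp m$,
  and it increases strictly as one moves away from $\conv(\supp m)$.
  Hence $U_m>u$ outside $\supp m$. It follows that $\supp m=S$, so $U_m$ is constant on $S$.
  This property is kept if we average $m$ with its reflection.

  Let $\tau>0$ be short.
  By linear programming with rounded coefficients and subsequent rounding of the solution,
  we can thus compute a symmetric non-negative integer measure on $S$ of polynomial mass
  whose normalization, again called $m$, satisfies $|U_m-u|\le\tau/10$ on $S$ for some $u$.

  We need a lower bound for the masses $m(z)$, $z\in S$.
  If $z$ has two neighbors in $S$, let $\Lambda f$ be $f(z)$ minus the value at $z$
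  of the affine interpolant of $f$ at these neighbors.
  Otherwise, let $\Lambda f$ be $f(z)$ minus the value of $f$ at the only neighbor.
  By concavity in the first case and monotonicity in the second,
  \[
    \Lambda|\cdot-z'|^\alpha\ge\lambda\coloneqq\tfrac12\alpha(1-\alpha)g^2\Delta^{\alpha-2}
    \quad\text{for }z'\in S\setminus\{z\},
    \qquad\text{while}\qquad\Lambda|\cdot-z|^\alpha\ge-\Delta^\alpha .
  \]
  For $\tau\le\lambda$, we obtain
  $\lambda/2\ge\Lambda U_m\ge(1-m(z))\lambda-m(z)\Delta^\alpha$.
  So $m(z)\ge\lambda/(2\lambda+2\Delta^\alpha)\ge k^{-O(1)}$, independently of $\tau$.

  \emph{Step 2: A potential with prescribed order.}
  Choose short numbers $\zeta_i>0$ with $|m(r_i)\zeta_i^\alpha-2i\tau|\le\tau/10$.
  Then $\zeta_i=O^*(\tau^{1/\alpha})$.
  Move the atoms of our integer measure from $\pm r_i$ to $\pm(r_i+\zeta_i)$.
  Call the result $\omega$, and let $U\coloneqq U_{\omega/\|\omega\|}$.
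  The atom at $r_i+\zeta_i$ contributes $m(r_i)\zeta_i^\alpha$ to $U(r_i)$ and nothing to $U(r_i+\zeta_i)$.
  At both points, the contribution of the other atoms is $U_m(r_i)+O^*(\tau^{1/\alpha})$.
  Since $1/\alpha>1$, a sufficiently small $\tau$ yields
  \begin{equation}\label{eq:order}
    U(r_1)\ge\max_{\supp\omega}U+\tau
    \qquad\text{and}\qquad U(r_{i+1})\ge U(r_i)+\tau,\quad i=1,\dots,k-1 .
  \end{equation}

  \emph{Step 3: The frame.}
  Let $\pi_0=M\omega\otimes\delta_{-Y}$, and let $d_0$ be any short number allowed in the definition of a frame.
  For $x\in S\cup\supp\omega$ and $y\in[\eta_1-d_0,\eta_k+d_0]$,
  the binomial expansion of $\ell$ gives for the function in \eqref{eq:c} that
  \begin{align*}
    c(x,y)/\|\omega\|&=(Y+y)^{\alpha p}-pY^{\gamma}\bigl(U(x)+O^*(Y^{-\alpha})\bigr),\\
    \partial_yc(x,y)/\|\omega\|&=\alpha p\,(Y+y)^{\alpha p-1}-p\gamma Y^{\gamma-1}\bigl(U(x)+O^*(Y^{-\alpha})\bigr).
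  \end{align*}
  Choose $Y$ so large that both $O^*$-terms are at most $\tau/4$ in absolute value.

  Consider an integer coupling.
  If a light point has its partner in $\supp\omega$, then some point of $S$ is not the partner of a light point.
  By \eqref{eq:order}, taking this point instead lowers $\sum_yc(\xi(y),y)$ by at least $pY^\gamma\tau/2$.
  If light points of the switches $i<i'$ have partners of modulus $r_j$ and $r_{j'}$ with $j>j'$,
  then exchanging the partners lowers the sum by at least $p\gamma Y^{\gamma-1}d_0\tau/2$.
  This follows by integrating $\partial_yc$ between the two light points.
  Finitely many such steps lead to some $\pi_s$, and all $\pi_s$ have the same sum because $c$ is even in $x$.
  Hence the sum of every other integer coupling is larger by at least $k^{-O(1)}$, independently of $M$.
  For sufficiently large $M$, Lemma~\ref{lem:penalty} applies with $\hat\pi=\pi_0$, $\beta=6k$ and $V_0=\{\pi_s\}$.
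\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pattern}]
  Apply Lemma~\ref{lem:frame1} with $p=2$ to the switches $(i,\tau(i))$, and take $d_i=d_0\le1/3$.
  By Lemma~\ref{lem:spin}, every optimal permutation sends the point $i$ to one of the points $\tau(i)\pm d_0$.
  So it contains $\tau$.
  A sufficiently small perturbation separates the repeated points and creates no new optimal permutation.
\end{proof}

Next we arrange the switches.
Switches with nearby $\eta$ will form a vertex, and switches with nearby $r$ will form an edge.

\begin{proposition}\label{prop:concave}
  For $\alpha<1$ and $p\ge2$, a cut encoding of $\Gamma$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
  For $a\ge0$ and $b>0$, the second derivative $\varphi\coloneqq\partial_b^2\ell$ is
  \begin{equation}\label{eq:phi}
    \varphi(a,b)=p\alpha(1-\alpha)\,b^{\alpha-2}\sgn(a-b)\,|a^\alpha-b^\alpha|^{p-1}
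    +p(p-1)\alpha^2\,b^{2\alpha-2}\,|a^\alpha-b^\alpha|^{p-2}.
  \end{equation}
  For $z=(r,\eta)$ and $z'=(r',\eta')$, put
  \[
    K(z,z')\coloneqq\varphi(r+r',|\eta-\eta'|)-\varphi(|r-r'|,|\eta-\eta'|).
  \]
  All widths will be equal to a number $d$, which is chosen last.
  As $\varphi$ is locally H\"older continuous in $b>0$, formula \eqref{eq:mvt} gives, with a fixed $\chi>0$,
  \begin{equation}\label{eq:JK}
    J_{ij}=2d^2\bigl(K(z_i,z_j)+O^*(d^{\chi})\bigr),\qquad i\ne j .
  \end{equation}
  We therefore study $\tilde H(s)\coloneqq\sum_{i\ne j}K(z_i,z_j)s_is_j$.

  For $a<b$, we have $\ell(a,b)=\sum_{j\ge0}(-1)^j\binom pja^{j\alpha}b^{\alpha(p-j)}$.
  If $\gamma\ne1$, then the term $j=1$ survives two differentiations in $b$.
  If $\gamma=1$, then it does not, but the term $j=2$ does, since $\alpha(p-2)=1-\alpha\in(0,1)$.
  Thus there are constants $\kappa\in\{\alpha,2\alpha\}$ and $C_*\ne0$ such that, for $a\le b/2$,
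  \begin{equation}\label{eq:cusp}
    \varphi(a,b)=\varphi(0,b)+C_*\,a^\kappa b^{\alpha p-2-\kappa}\bigl(1+O((a/b)^\alpha)\bigr).
  \end{equation}
  Note that $\alpha\le\kappa<2$.

  \emph{The switches.}
  Number the vertices by $1,2,\dots$ and the edges by $e=1,\dots,q$.
  Fix distinct short numbers $R_e\in[1/2,3/4]$.
  For an edge $e$ with ends $u<v$, let $b_e\coloneqq4(v-u)$ and choose a short $a_e>0$ with
  \begin{equation}\label{eq:ae}
    \bigl|\,|C_*|\,(2^{\kappa+1}-2)\,b_e^{\alpha p-2-\kappa}a_e^\kappa-1\bigr|\le\frac1{100q}.
  \end{equation}
  Let $\eps$ be a small power of four.
  To the edge $e$ we attach two \emph{pairs} $P=(z_P^0,z_P^1)$ of switches, one for each end:
  \begin{align*}
    z^0_{e,u}&=(R_e,\ 4u+e\sqrt\eps), & z^1_{e,u}&=(R_e+3a_e\eps,\ 4u+e\sqrt\eps+\eps),\\
    z^0_{e,v}&=(R_e+a_e\eps,\ 4v+e\sqrt\eps), & z^1_{e,v}&=(R_e+2a_e\eps,\ 4v+e\sqrt\eps+\eps).
  \end{align*}
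  If $C_*<0$, we interchange the first coordinates in the second line.
  For small $\eps$, this is a system of $k=4q$ short switches with $r_i\in[1/2,1]$.

  \emph{Interaction within a pair.}
  By \eqref{eq:phi}, the first term of $K(z_P^0,z_P^1)$ is at least a positive constant times $\eps^{\alpha-2}$,
  and the second is $O^*(\eps^{\alpha p-2})$.
  Switches from different pairs have $|\eta-\eta'|\ge\sqrt\eps/2$, so that $K=O^*(\eps^{(\alpha-2)/2})$.
  For small $\eps$, every minimizer of $\tilde H$ therefore gives opposite signs $s_P$ and $-s_P$
  to $z_P^0$ and $z_P^1$. For such signs,
  \[
    \tilde H=-2\sum_PK(z_P^0,z_P^1)+\sum_{P\ne P'}\hat K(P,P')\,s_Ps_{P'},
    \qquad\hat K(P,P')\coloneqq\sum_{i,j=0}^1(-1)^{i+j}K(z_P^i,z_{P'}^j).
  \]
  With $z_P^t\coloneqq(1-t)z_P^0+tz_P^1$, we have
  \begin{equation}\label{eq:mixed}
    \hat K(P,P')=\int_0^1\!\!\int_0^1\partial_t\partial_{t'}K(z_P^t,z_{P'}^{t'})\,\mathrm dt\,\mathrm dt'
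  \end{equation}
  if $K$ is smooth along the two segments. There are three cases.

  \emph{Different vertices and different edges.}
  Here $|\eta-\eta'|\ge3$ and $k^{-O(1)}\le|r-r'|\le r+r'\le2$, with bounds independent of $\eps$.
  So the second derivatives of $K$ are $O^*(1)$, and \eqref{eq:mixed} gives $\hat K=O^*(\eps^2)$.

  \emph{The same vertex.}
  The bounds on $r,r'$ still hold, but now $b=|\eta-\eta'|$ lies in $[\sqrt\eps/2,2q\sqrt\eps]$.
  In this range, $\varphi(a,b)$ is $b^{\alpha-2}$ times a smooth function of $a$ and $b^\alpha$.
  From \eqref{eq:phi} we obtain
  \[
    \partial_\eta\partial_{\eta'}K
    =-p\alpha(1-\alpha)(2-\alpha)(3-\alpha)\bigl((r+r')^\gamma-|r-r'|^\gamma\bigr)b^{\alpha-4}
    +O^*(b^{2\alpha-4}),
  \]
  and the second derivatives involving $r$ or $r'$ are $O^*(b^{\alpha-3})$.
  As $(r+r')^\gamma-|r-r'|^\gamma\ge1-2^{-\gamma}$, formula \eqref{eq:mixed} yields
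  \[
    \hat K\le-c_0\,q^{-4}\eps^{\alpha/2}+O^*(\eps^\alpha)
  \]
  with a constant $c_0>0$.

  \emph{The same edge.}
  Now $b=b_e+O(\eps)$.
  The smooth terms $\varphi(r+r',b)$ and $\varphi(0,b)$ contribute $O^*(\eps^2)$ to $\hat K$.
  If $C_*>0$, then $|r-r'|$ equals $a_e\eps$ in the two summands with $i=j$, and $2a_e\eps$ in the other two.
  If $C_*<0$, it is the other way round.
  In both cases, \eqref{eq:cusp} gives
  \[
    \hat K=|C_*|\,(2^{\kappa+1}-2)\,b_e^{\alpha p-2-\kappa}a_e^\kappa\,\eps^\kappa
    +O^*(\eps^{\kappa+\alpha}+\eps^2).
  \]

  \emph{Conclusion.}
  Since $\alpha/2<\kappa$, each of the negative terms from the second case outweighs
  all terms from the other two cases together, if $\eps$ is small.
  So in a minimizer, all pairs at a vertex $v$ have the same sign $s_v$.
  For such signs, \eqref{eq:ae} and $\kappa<2$ show that $\tilde H$ equals an explicit constant plus
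  \[
    2\eps^\kappa\sum_{\{u,v\}\text{ edge}}s_us_v=2\eps^\kappa\bigl(q-2\cdot\text{size of the cut}\bigr),
  \]
  up to an error of at most $\eps^\kappa/10$.
  Now take the frame from Lemma~\ref{lem:frame1}, and then a sufficiently small $d\le d_0$.
  By \eqref{eq:JK}, we arrive at \eqref{eq:cut} with $W=8d^2\eps^\kappa$.
\end{proof}

\section{Subquadratic Losses}

In this section, let $1\le p<2$, while $\alpha>0$ is arbitrary.
We now exploit the singularity of $\ell$ at $|a|=|b|$.
It makes two switches interact strongly if the intervals $[\eta_i-r_i,\eta_i+r_i]$ share an endpoint.
Accordingly, we associate with two numbers $u<v$ the switch
\begin{equation}\label{eq:edge}
  (r,\eta)=\Bigl(\frac{v-u}2,\frac{u+v}2\Bigr).
\end{equation}
Recall that $T\subset\ZZ$ is a \emph{Sidon set} if the sum of two elements, possibly equal,
determines them up to order.
In this case, different two-element subsets of $T$ have different sums and different differences.

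\begin{lemma}\label{lem:frame2}
  Let $T$ be a Sidon set of positive even integers with $\max T\le2\min T\le k^{O(1)}$.
  Consider a simple graph on $T$ with $k$ edges and no isolated vertices.
  For the switches \eqref{eq:edge} of its edges, a short frame can be computed in polynomial time.
\end{lemma}

\begin{proof}
  As $\ell$ is homogeneous, we may multiply $T$ by a large power of two $Q\ge4$
  and divide the resulting frame by $Q$ afterwards.
  Thus $T$ and all $r_i,\eta_i$ lie in $Q\ZZ$. Let $R\coloneqq\max T$.

  \emph{Step 1: A potential which detects $T$.}
  For an integer $L\ge8R$, define the non-negative integer measure $w$ and its potential $G$ by
  \[
    w\coloneqq\sum_{t=-L}^L\delta_t+\sum_{u\in T}(2\delta_u-\delta_{u-1}-\delta_{u+1}),
    \qquad G(z)\coloneqq\int|z-t|^p\,\mathrm dw(t).
  \]
  The potential $G_0$ of the first sum is even. For integers $0\le z\le2R$, it satisfies
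  \[
    G_0(z+1)-G_0(z)=(L+z+1)^p-(L-z)^p=A\,(2z+1)+O(R^3L^{p-3}),
    \qquad A\coloneqq p\,(L+\tfrac12)^{p-1}.
  \]
  The function $2|z|^p-|z-1|^p-|z+1|^p$ equals $-2$ at zero and is $O(|z|^{p-2})$ for $|z|\ge2$.
  Together, this gives for $z\in Q\ZZ$ with $|z|\le2R$ that
  \begin{equation}\label{eq:G}
    G(z)=G_0(0)+Az^2-2\cdot1_T(z)+O(kQ^{p-2}+R^4L^{p-3}).
  \end{equation}
  Choose first $Q$ and then $L$ so large that the error is at most $1/(100k)$.
  Then choose $d_0\le1/3$ so small that $G$ varies by at most $1/(100k)$ within distance $d_0$ of these points $z$.

  Let $\omega$ be the sum of the images of $w$ under $t\mapsto Y+t$ and $t\mapsto-Y-t$.
  For $|x|,|y|\le R$ and large $Y$, the mean value theorem shows that
  \begin{equation}\label{eq:far}
    \int\ell(x-x',Y+y)\,\mathrm d\omega(x')
    =(\alpha Y^{\alpha-1})^p\bigl(G(y+x)+G(y-x)+O(L^{p+2}/Y)\bigr).
  \end{equation}
  We require $Y$ to be so large that this error is at most $1/(100k)$ as well. Our frame will be
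  \[
    \pi_0\coloneqq M\omega\otimes\delta_{-Y}+N\delta_{(0,0)}
  \]
  with integers $M\ge1$ and $N\ge0$.
  Let $V_1$ be the set of integer couplings which send all of $M\omega$ to $-Y$.

  \emph{Step 2: Minimizers on $\conv V_1$.}
  Every $\pi\in V_1$ has the form $M\omega\otimes\delta_{-Y}+\lambda$,
  where $\lambda$ is supported in $[-R,R]^2$ and has fixed marginals.
  Moreover, $\|\pi-\pi_0\|\le6k$.
  For an atom $(x,y)$ of $\lambda$, let $\bar y\in\{0,\eta_1,\dots,\eta_k\}$ be the integer nearest to $y$,
  and call $1_T(\bar y+x)+1_T(\bar y-x)$ its \emph{score}.
  If $y=0$, the score is zero, because $|x|<\min T$.
  If $\bar y=\eta_i$, then the Sidon property implies that the score is two if and only if $x=\pm r_i$.
  So the total score is $4k$ for the couplings $\pi_s$, and at most $4k-1$ for every other $\pi'\in V_1$.

  By \eqref{eq:G}, the bracket in \eqref{eq:far} equals $2G_0(0)+2A(x^2+\bar y^2)$ minus twice the score,
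  up to an error of at most $1/(20k)$.
  The integral of $2G_0(0)+2A(x^2+\bar y^2)$ depends only on the marginals of $\lambda$.
  With $\|\pi'-\pi_s\|\le12k$, we conclude that
  \[
    B(\pi_0,\pi'-\pi_s)\ge M(\alpha Y^{\alpha-1})^p-12kNR^{\alpha p}.
  \]
  By Lemma~\ref{lem:penalty}, all minimizers of $E$ on $\conv V_1$ lie in $\conv\{\pi_s\}$ provided that
  \begin{equation}\label{eq:MN}
    M(\alpha Y^{\alpha-1})^p>12kNR^{\alpha p}+72k^2(2R)^{\alpha p}.
  \end{equation}
  It remains to choose $M$, $N$ and $Y$ such that \eqref{eq:MN} holds
  and all optimal couplings lie in $\conv V_1$.

  \emph{Step 3: The case $\alpha\le1$.}
  Take $N=0$, so that \eqref{eq:c} applies.
  Let $y$ be a light point. Up to an error $O((L/Y)^\alpha)$, the quotient $c(x,y)/(\|\omega\|Y^{\alpha p})$ equals
  \[
    \ell(1,1)-\ell(1,0)=-1\qquad\text{for }x=\pm r_j,
  \]
  and
  \[
    \tfrac12\bigl(1+(2^\alpha-1)^p-2^{\alpha p}\bigr)\ge1-2^{p-1}>-1\qquad\text{for }x\in\supp\omega .
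  \]
  Here we used that $t^p-(t-1)^p$ is non-decreasing for $t\ge1$ and that $2^\alpha\le2$.
  For large $Y$, the sum in \eqref{eq:c} is therefore larger by at least one for every integer coupling
  outside $V_1$ than for every coupling in $V_1$.
  If $M$ is then sufficiently large, Lemma~\ref{lem:penalty} shows that all optimal couplings lie in $\conv V_1$,
  and \eqref{eq:MN} holds.

  \emph{Step 4: The case $\alpha>1$.}
  Take $M=1$ and put $n_1\coloneqq\|\omega\|+2k$, which does not depend on $Y$.
  We apply Lemma~\ref{lem:penalty} to the set of all integer couplings and its subset $V_1$,
  with $\hat\pi=N\delta_{(0,0)}$, $\beta=3n_1$ and $\Delta=3Y$.
  Note that $B(\hat\pi,\pi)=N\int\ell\,\mathrm d\pi$.
  For $\pi\in V_1$, the integral is $O(n_1L^pY^{(\alpha-1)p}+kR^{\alpha p})$,
  which is at most $Y^{\alpha p}/4$ for large $Y$.
  Any other integer coupling has an atom with $|x|\ge Y-L$ and $|y|\le R$,
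  so its integral is at least $Y^{\alpha p}/2$.
  The lemma thus applies if we fix $N>72\cdot3^{\alpha p}n_1^2$, independently of $Y$.
  Since $\alpha>1$, also \eqref{eq:MN} holds for sufficiently large $Y$.
\end{proof}

\begin{proposition}\label{prop:sub}
  For $\alpha>0$ and $1\le p<2$, a cut encoding of $\Gamma$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
  Replace every edge of $\Gamma$ by a path with two new vertices.
  It consists of two \emph{outer} edges and one \emph{middle} edge.
  The resulting graph has $k=3q$ edges and $h\le4q$ vertices. We identify its $j$th vertex with the number
  \[
    t_j\coloneqq2\,(j+2hj^2)+
    \begin{cases}
      4D,&\text{if it is a vertex of }\Gamma,\\
      6D,&\text{if it is new},
    \end{cases}
  \]
  where $D>6h^3$ is a large integer.
  The residue of $(t_i+t_j)/2$ modulo $D$ determines $i+j$ and $i^2+j^2$.
  So $T=\{t_1,\dots,t_h\}$ is a Sidon set, in the manner of \cite{ET41},
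  and Lemma~\ref{lem:frame2} provides a frame for the switches of the $k$ edges.
  We give the outer edges the width $\Theta d$ and the middle edges the width $d$,
  where first $\Theta$ is chosen large and then $d\le d_0/\Theta$ small.

  Let $e\ne f$ be edges and $b\coloneqq\eta_e-\eta_f$.
  Then $b$ and $r_e\pm r_f$ are non-zero integers.
  We have $|b|=|r_e-r_f|$ exactly if $e$ and $f$ have the same lower end or the same upper end.
  We have $|b|=r_e+r_f$ exactly if the lower end of one is the upper end of the other.
  In both cases, $2|b|$ is the distance between the two ends that are not shared.
  For an integer $a$ with $|a|\ne|b|$, the function $\ell(a,\cdot)$ is smooth on $[b-\frac12,b+\frac12]$,
  and by \eqref{eq:mvt} it contributes $O^*(d^2)$ to \eqref{eq:J}.
  For $|a|=|b|$ and $|\xi|\le1/2$, we have instead
  \[
    \ell(a,b+\xi)=(\alpha|b|^{\alpha-1})^p\,|\xi|^p\,(1+O(|\xi|)).
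  \]
  Hence $J_{ef}=O^*(d^2)$ for disjoint edges. For adjacent edges,
  \[
    J_{ef}=\mp W_{ef}+O^*(d^2),\qquad
    W_{ef}\coloneqq(\alpha|b|^{\alpha-1})^p\bigl((d_e+d_f)^p-|d_e-d_f|^p\bigr),
  \]
  with the minus sign if the common vertex is the lower end of both or the upper end of both,
  and the plus sign otherwise.

  Orient $e$ towards its upper end if $s_e=1$, and towards its lower end if $s_e=-1$.
  Call two adjacent edges \emph{discordant} if one enters and the other leaves their common vertex.
  Then the main term of $J_{ef}s_es_f$ is $W_{ef}$ for discordant edges and $-W_{ef}$ for other adjacent edges.
  Summing over unordered pairs, we obtain
  \begin{equation}\label{eq:disc}
    H(s)=-2\sum_{\{e,f\}\text{ adjacent}}W_{ef}+4\sum_{\{e,f\}\text{ discordant}}W_{ef}+O^*(d^2).
  \end{equation}

  If $e$ and $f$ meet in a new vertex, then $|b|=D+O(h^3)$.
  For large $D$, the weight $W_{ef}$ thus has relative distance at most $1/(10q)$ from
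  \[
    W_*\coloneqq(\alpha D^{\alpha-1})^p\bigl((\Theta+1)^p-(\Theta-1)^p\bigr)d^p .
  \]
  If they meet in a vertex of $\Gamma$, then $W_{ef}=(\alpha|b|^{\alpha-1})^p(2\Theta d)^p$.
  Hence $W_*/W_{ef}=O^*(1/\Theta)$, and we choose $\Theta$ such that these weights exceed $3qW_*$.

  Suppose that every vertex of $\Gamma$ is a source or a sink.
  A path between a source and a sink has no discordant pair if its middle edge is oriented suitably.
  A path between two sources or two sinks has exactly one, for either orientation of its middle edge.
  So the least value of the second sum in \eqref{eq:disc} over such orientations is $(q-\mc(\Gamma))W_*$,
  up to an error of at most $W_*/10$.
  For every other orientation, the sum exceeds $3qW_*$.
  Finally, since $p<2$, the term $O^*(d^2)$ is at most $W_*/10$ for small $d$.
  This proves \eqref{eq:cut} with $W=4W_*$.
\end{proof}

\section{Superquadratic Losses}

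Let $\alpha=1$ and $p>2$.
The singular interactions of the previous section are now of lower order, and the smooth ones take over.
They lead to a half-product minimization problem in the sense of \cite{BB98}.
We need hardness for a restricted form of it, and therefore give a direct reduction.
The number of points remains polynomial, but their coordinates have polynomially many digits.

\begin{proposition}\label{prop:super}
  Let $\alpha=1$ and $p>2$. From an instance of \textsc{Partition}, one can compute in polynomial time
  switches, a frame of polynomial mass and widths $d_i\le d_0$, all with dyadic coordinates,
  as well as rational numbers $C_1$ and $W>0$ with the following property.
  If the instance is solvable, then $\min H\le C_1$, and otherwise $\min H\ge C_1+W$.
\end{proposition}

\begin{proof}
  Let $a_1,\dots,a_m$ be the instance and $A\coloneqq2\sum_ia_i$.
  Put $w_i\coloneqq1+a_i/A$ for $i\le m$ and $w_i\coloneqq1$ for $m<i\le2m$.
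  Every signed sum of the $w_i$ is a multiple of $1/A$.
  Such a sum can vanish if and only if the instance is solvable.

  Let $k\coloneqq4m$ and let $\eps>0$ be small. Define $t_0\coloneqq0$ and, for $i=1,\dots,2m$,
  \[
    t_{2i-1}\coloneqq t_{2i-2}+1,\qquad t_{2i}\coloneqq t_{2i-1}+w_i,\qquad
    u_{2i-1}\coloneqq1,\qquad u_{2i}\coloneqq1+\eps w_i .
  \]
  Consider the quadratic form
  \[
    \Phi(s)\coloneqq\sum_{i,j=1}^kt_{\min\{i,j\}}u_iu_js_is_j=\sum_{l=1}^k(t_l-t_{l-1})S_l^2,
    \qquad S_l\coloneqq\sum_{j\ge l}u_js_j .
  \]
  For $\eps=0$, the numbers $S_{2i}$ are odd and the numbers $S_{2i-1}$ are even.
  Then $\Phi=\sum_iw_i$ if $s_{2i-1}=-s_{2i}$ for all $i$, and $\Phi\ge\sum_iw_i+4$ otherwise.
  A positive $\eps$ changes $\Phi$ by $O(k^3\eps)$,
  so for small $\eps$ the minimizers still satisfy $s_{2i-1}=-s_{2i}$.
  With $P_i\coloneqq\sum_{j\ge i}w_js_{2j}$, such signs give $S_{2i-1}=\eps P_i$ and $S_{2i}=s_{2i}+\eps P_i$.
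  Since $2\sum_iw_is_{2i}P_i=P_1^2+\sum_iw_i^2$, it follows that
  \[
    \Phi(s)=\sum_i(w_i+\eps w_i^2)+\eps P_1^2+O(k^3\eps^2).
  \]
  Here $P_1$ is an arbitrary signed sum of the $w_i$.
  Take $\eps$ to be a small constant multiple of $k^{-3}A^{-2}$.
  Then $\min\Phi-\sum_i(w_i+\eps w_i^2)$ is at most $\eps/(4A^2)$ for solvable instances,
  and at least $3\eps/(4A^2)$ for the others.

  We realize $\Phi$ by the switches $r_i=\eta_i=\frac12t_i^{1/(p-2)}$ with widths $d_i=u_id$.
  For $i<j$, the even function $f_{ij}$ is evaluated in \eqref{eq:J} near $\pm(r_j-r_i)$, and
  \[
    f_{ij}(r_j-r_i+\xi)=(2r_i-\xi)^p-|\xi|^p
  \]
  for small $\xi$. By \eqref{eq:mvt},
  \[
    J_{ij}=2p(p-1)d^2\bigl(t_iu_iu_j+O^*(d+d^{p-2})\bigr).
  \]
  Therefore $H/(2p(p-1)d^2)$ differs from $\Phi-\sum_it_iu_i^2$ by less than $\eps/(20A^2)$
  for a suitable $d$ with polynomially many digits.
  As $\ell$ is locally Lipschitz, we can round the $r_i=\eta_i$ and the $d_i$ to polynomially many binary digits
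  and keep this difference below $\eps/(10A^2)$. This gives $C_1$ and $W$.

  It remains to find a frame. As in the example of \cite{BHS23}, a single cluster $\pi_0=M\delta_{(0,0)}$ suffices.
  Let $g$ be the minimal gap of $0<r_1<\dots<r_k$.
  Since the increments of the $t_i$ lie in $[1,2]$, both $1/g$ and $r_k$ are $k^{O(1)}$.
  Put $d_0\coloneqq g/(8k)$. We may assume that $d$ was chosen so that all $d_i\le d_0$. We have
  \[
    B(\pi_0,\pi)=M\int\bigl||x|-|y|\bigr|^p\,\mathrm d\pi(x,y).
  \]
  For $\pi=\pi_s$, the integral is at most $2kd_0^p\le\frac12(g/2)^p$.
  Every other integer coupling pairs some $\eta_i\pm d_i$ with a point of modulus different from $r_i$,
  so its integral is at least $(g/2)^p$.
  Hence Lemma~\ref{lem:penalty} applies with $\beta=6k$, $\Delta=2r_k$ and some $M\le k^{O(1)}$.
\end{proof}

\section{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
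  In the cases (i) and (ii), Proposition~\ref{prop:concave} or \ref{prop:sub} provides a cut encoding
  of a given graph $\Gamma$. By Lemma~\ref{lem:spin} and \eqref{eq:cut}, we have for every integer $j$ that
  \begin{align*}
    \mc(\Gamma)\ge j&\quad\Longrightarrow\quad n^2\GM\le C_0+C_1-W(j-\tfrac14),\\
    \mc(\Gamma)<j&\quad\Longrightarrow\quad n^2\GW\ge C_0+C_1-W(j-\tfrac34).
  \end{align*}
  In the case (iii), Proposition~\ref{prop:super} and Lemma~\ref{lem:spin} give two such bounds for \textsc{Partition}.
  In all cases, $n$ is polynomial in the input size.

  Replace each repeated point by an arithmetic progression centered at this point, with a small dyadic step $h$.
  Then all points are distinct, and $x$ is still symmetric.
  The objective of every doubly stochastic matrix changes by $O^*(h^{\min\{\alpha,1\}})$,
  so we can preserve half of the gap between the two bounds.
  Next, multiply all points by a power of two such that they become integers and the gap for $\GM$ and $\GW$ is at least three.
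  Evaluating the bounds approximately yields the required number $t$.
  In the cases (i) and (ii), the gap was at least $k^{-O(1)}$ and all coordinates were short.
  So $h$ and the scaling factor can be chosen short, and the final coordinates are bounded by $k^{O(1)}\le n^{O(1)}$.
\end{proof}

Theorem~\ref{thm:main} makes no statement for $p=2$ and $\alpha\ge1$, nor for $p>2$ and $\alpha>1$.
In the first of these ranges, our method cannot apply.
There, $f_{ij}(b)$ is a constant minus a positive multiple of the convex function $|b|^\alpha$,
so all $J_{ij}$ are non-positive and equal signs always minimize $H$.
For $\alpha=1$ and $p>2$, we have shown NP-hardness only in the ordinary sense,
and we do not know whether a pseudo-polynomial algorithm exists.

\end{document}
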